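# On root-n estimation of nonparametric regression models with persistent covariates and ARMA errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonparametric regression when the covariate and the errors are both persistent. The covariate is a stationary reflecting diffusion observed $n$ times at spacing $\delta\in[1/n,1]$. The errors are independent of it and follow an ARMA model with variance of order one, one autoregressive factor $1-e^{-c_0\delta}B$, and all other roots fixed off the unit circle. The regression function is $\alpha$-Hölder and is estimated up to an additive constant. For $\alpha>1/2$, $n\delta\to\infty$ and Gaussian errors, we show that the minimax rate of the squared error is $n^{-1}+(\delta/n)^{2\alpha/(2\alpha+1)}$. Joint least squares on the differenced data attains it, while the mean squared error of the usual sequential fit is at least of order $1/(n\delta)$. If $\delta\le n^{-\gamma}$ for some $\gamma>1/(2\alpha)$ and the innovations are sub-exponential, the whole estimated curve converges uniformly at rate $\sqrt n$ to a time-changed Brownian motion. This yields confidence bands without a bias correction. The limit theorem also holds over a fixed time span, on the event that the covariate has a positive occupation density.

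**Keywords** nonparametric model with correlated errors · near unit root · spurious regression · minimax rate · splines

## 1 Introduction

A standard model for a response driven by a covariate and by serially correlated disturbances is

$$Y_t=g_0(X_t)+\epsilon_t,\qquad t=0,\dots,n,\tag{1}$$

where $g_0$ is an unknown function and $\{\epsilon_t\}$ is an autoregressive and moving average (ARMA) process independent of $\{X_t\}$. It can be fitted sequentially, by smoothing first and modeling the residuals afterwards (see, e.g., Shao and Yang 2017). Zheng et al. (2024) instead minimize one sum of squares over a spline and the ARMA parameters. They obtain the rate $n^{-2\alpha/(2\alpha+1)}$ of Stone (1982) for $g_0$, which the sequential fit also has. In related work, the gain from modeling short-memory errors is a smaller constant (Xiao et al. 2003; Linton and Mammen 2008; Liu et al. 2010). Under long memory, Yang (2001) shows that the minimax rate is the worse of the usual rate and the rate for estimating a mean.

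The application in Zheng et al. (2024) suggests that more than a constant can be at stake. Their covariate, weekly heating degree days, moves slowly. On 157 observations the sequential and joint fits give autoregressive coefficients $0.28$ and $0.89$, and markedly different curves. A theory with fixed dependence, in which both fits are consistent at the same rate, does not account for this. It raises the question of how well $g_0$ can be estimated when both series are persistent.

The literature on persistent series is mostly pessimistic. If both series are integrated, regression in levels is spurious (Granger and Newbold 1974; Phillips 2009). If only the covariate is integrated, kernel estimators converge more slowly than in the stationary case (Karlsen et al. 2007; Wang and Phillips 2009). For a linear effect, differencing is the classical remedy. Slopes can be recovered from finely sampled paths by realized covariation (Barndorff-Nielsen and Shephard 2004; Mykland and Zhang 2006), and from rough exposures in spatial models (Datta and Stein 2025; Huang 2026). Integrating local slopes makes a root-$n$ rate plausible for very smooth $g_0$ over a fixed span. To our knowledge, neither the optimal rate nor the smoothness and persistence needed for root-$n$ estimation have been determined.

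This paper determines them when the covariate is a diffusion sampled at spacing $\delta$ and the errors have a root at distance of order $\delta$ from one. The shape of $g_0$ cannot be estimated with squared error of smaller order than

$$r_n=\frac1n+\Big(\frac{\delta}{n}\Big)^{2\alpha/(2\alpha+1)}+n^{-2\alpha}\tag{2}$$

under Gaussian errors. Provided that the covariate covers its range, joint least squares attains (2) for $\alpha>1/2$, and attains it up to a logarithmic factor for $\alpha\le1/2$. Thus, for $\alpha>1/2$, the problem has a parametric rate exactly when $\delta=O(n^{-1/(2\alpha)})$. For twice differentiable functions this is the mild requirement $\delta=O(n^{-1/4})$. Polynomially below this threshold, and with sub-exponential innovations, we prove a functional central limit theorem in the supremum norm. It covers nondifferentiable $g_0$, for which local slopes do not exist.

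The main obstacle is the bias. To reach the threshold, the knots must be much closer together than one step of the covariate. The estimator then links observations that are close in $x$ but far apart in time, and its Gram matrix is a random nonlocal Dirichlet form. The usual projection argument loses a factor $1/\delta$ in the squared bias. We recover this factor by showing that the spline approximation error, evaluated along the path, behaves like noise.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Model setup and estimation method

Let $\delta=\delta_n\in[1/n,1]$ be the sampling interval and $T=n\delta$ the time span. We take $X_t=X(t\delta)$ for a continuous-time process $X(\cdot)$ on $[0,1]$. With $B$ the backshift operator, the errors are the stationary solution of

$$(1-\rho B)\epsilon_t=\sqrt\delta\,U_t,\qquad \rho=e^{-c_0\delta},\qquad \phi_*(B)U_t=\theta_*(B)\zeta_t.\tag{3}$$

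Here $c_0>0$, and $\phi_*,\theta_*$ are fixed polynomials of degrees $p,q$ with constant term one. The factor $\sqrt\delta$ keeps $\operatorname{Var}(\epsilon_t)$ of order one. For fixed $\delta$, (3) is an ordinary ARMA model. The additive constant in $g_0$ is confounded with the slow movement of the errors, so we treat it as a nuisance parameter.

Let $\tau$ collect the coefficients of $(\phi,\theta)$, and write $\phi(z)/\theta(z)=\sum_{j\ge0}\pi_j(\tau)z^j$. Let $\Pi_\tau$ be the $n\times n$ lower triangular matrix with entries $\pi_{s-t}(\tau)$. Put

$$\Delta Y=(Y_t-Y_{t-1})_{t=1}^n,\qquad Dh=\big(h(X_t)-h(X_{t-1})\big)_{t=1}^n .$$

Let $\mathcal S$ be the splines of order $\kappa=\lceil\alpha\rceil$ on $J$ equal subintervals of $[0,1]$, so that $\kappa=1$ gives step functions. The estimator $(\hat g,\hat\tau)$ is any minimizer of

$$\mathcal L_n(h,\tau)=\big|\Pi_\tau(\Delta Y-Dh)\big|^2,\qquad h\in\mathcal S,\ \tau\in\Theta,\tag{4}$$

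where $|\cdot|$ is the Euclidean norm. This is the criterion of Zheng et al. (2024) with one autoregressive root set to one. It does not use $c_0$.

## 3 Asymptotic properties

Write $\|h\|_0^2=\int_0^1(h-\int_0^1h)^2$ and $\operatorname{osc}(h)=\sup h-\inf h$. The letters $c,C$ denote positive constants that do not depend on $n$, $\delta$ or $g_0$. We use the following conditions.

**(C1)** $g_0$ belongs to a fixed Hölder ball $\mathcal C^\alpha$ on $[0,1]$, $\alpha>0$. That is, $g_0$ is bounded by $C_g$, and its derivative of order $\kappa-1$ is Hölder with exponent $\alpha-\kappa+1$ and constant $C_g$.

**(C2)** $\Theta$ is a compact set of parameters for which $\phi$ and $\theta$ have no zeros in the closed unit disc, and $\tau_*\in\Theta$. The polynomials $\phi_*,\theta_*$ are coprime. The $\zeta_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $X(\cdot)$.

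**(C3)** $X(\cdot)$ is the stationary diffusion on $[0,1]$, reflected at both ends, with generator $\mathcal Gh=(a\mu h')'/(2\mu)$. The stationary density $\mu$ and the squared volatility $a$ are unknown positive $C^1$ functions.

**(C4)** $E\exp(c|\zeta_t|)<\infty$ for some $c>0$.

*Remark 1* Let $L_T$ be the continuous occupation density, defined by $T^{-1}\int_0^Tf(X(s))ds=\int fL_T$. The occupation densities of successive unit time intervals form an ergodic sequence in $C[0,1]$. Their supremum norm is integrable (Barlow and Yor 1981). Hence $L_T\to\mu$ uniformly, almost surely, as $T\to\infty$.

**Theorem 1** *Suppose (C1)–(C3) hold, and define $r_n$ by (2).*

*(i) Let $J=\lceil\min\{n/\log^2n,\ \max(1/\delta,(n/\delta)^{1/(2\alpha+1)})\}\rceil$. For all $\eta,\varepsilon>0$ there is $C$ such that, for all large $n$, all $\delta\in[1/n,1]$ and all $g_0\in\mathcal C^\alpha$,*

$$P\Big(\|\hat g-g_0\|_0^2>C\,(r_n+n^{-2\alpha}\log^8n),\ \min L_T\ge\eta\Big)\le\varepsilon .$$

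*(ii) If $\zeta_t$ is Gaussian, there is $c>0$ such that, for all $n$ and $\delta\in[1/n,1]$,*

$$\inf_{\tilde g}\sup_{g_0\in\mathcal C^\alpha}P\big(\|\tilde g-g_0\|_0^2\ge c\,r_n\big)\ge c .$$

*The infimum is over all estimators, including those that know the laws of the covariate and the errors.*

For $\alpha>1/2$ the logarithmic term is $o(1/n)$. By Remark 1, $r_n$ is then the minimax rate in probability whenever $T\to\infty$.

The middle term of (2) is Stone's rate for noise variance $\delta$, the order of the innovation variance in (3). The first term is the cost of estimating a single slope. So although the covariate crosses its range only about $T$ times, its persistence adds no more than a parametric term. The sequential fit, in contrast, is limited by $T$.

**Proposition 1** *Suppose (C1)–(C3) hold. Let $\tilde g$ be the ordinary least squares fit of $Y_t$ on any linear space of functions of $X_t$ that contains the affine functions. If $T$ exceeds a fixed constant, the sample variance of $\{(\tilde g-g_0)(X_t)\}$ has expectation at least $c/T$.*

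For the limit law we consider two designs.

- *Long span:* $T\to\infty$. Put $L=\mu$, and let $H$ be the sure event.
- *Fixed span:* $T\ge1$ is constant. Put $L=L_T$ and $H=\{\min L>0\}$.

Define

$$S=\sum_{j\ge0}\pi_j(\tau_*)^2,\qquad V(x)=\frac{\sigma^2}{S}\int_0^x\frac{dy}{a(y)L(y)},$$

and $Z_n(x)=\sqrt n\{(\hat g-g_0)(x)-(\hat g-g_0)(0)\}$.

**Theorem 2** *Suppose (C1)–(C4) hold with $\alpha>1/2$, and $\delta\le n^{-\gamma}$ for some $\gamma>1/(2\alpha)$. Let $J=\lceil1/(\delta\log^3n)\rceil$. In either design, conditionally on any event $A\subset H$ of positive probability determined by $X(\cdot)$,*

$$Z_n\to_d \mathbb W\circ V\quad\text{in }\ell^\infty[0,1],$$

*where $\mathbb W$ is a standard Brownian motion independent of $X(\cdot)$. This holds along any sequence of regression functions in $\mathcal C^\alpha$.*

The number of knots does not depend on $\alpha$, and the limit has no bias term. By Theorem 1(ii), the conclusion fails in the long span design with Gaussian errors if $\delta n^{1/(2\alpha)}\to\infty$ or if $\alpha<1/2$.

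**Corollary 1** *Under the conditions of Theorem 2, let*

$$\hat V=\mathcal L_n(\hat g,\hat\tau)\,\sup_{h\in\mathcal S,\ Dh\ne0}\frac{\{h(1)-h(0)\}^2}{|\Pi_{\hat\tau}Dh|^2}.$$

*If $P(H)>0$, then for every $z>0$, uniformly over $\mathcal C^\alpha$,*

$$P\Big(\operatorname{osc}(\hat g-g_0)\le z\sqrt{\hat V/n}\ \Big|\ H\Big)\to P\big(\operatorname{osc}_{[0,1]}\mathbb W\le z\big).$$

The event on the left says that a vertical shift of $g_0$ lies in the band $\hat g\pm(z/2)(\hat V/n)^{1/2}$. The quantity $\hat V/n$ is the textbook least squares variance of $\hat g(1)-\hat g(0)$, and the law on the right is given by Feller (1951). The same band is valid in both designs.

**Corollary 2** *Under the conditions of Theorem 2, suppose that $T\to\infty$, $\zeta_t$ is Gaussian and $g_0$ is interior to $\mathcal C^\alpha$. Then $\hat g-\hat g(0)$ is efficient. It is regular, and the limit law of every regular estimator of $g_0-g_0(0)$ is that of $\mathbb W\circ V$ plus an independent term, even if the error parameters are known.*

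## 4 Concluding remarks

In this model, fitting the errors jointly with the curve changes the rate of convergence. Over a span that grows arbitrarily slowly, the sequential fit converges arbitrarily slowly, while the joint fit is root-$n$ consistent for every $\alpha>1/2$ once $\delta$ is below the threshold.

The results need the moving average roots to stay away from the unit circle. If independent Gaussian measurement noise of fixed variance is added to $Y_t$, Stone's lower bound applies again. We have treated one covariate, independent of the errors. A logarithmic gap remains in Theorem 1 for $\alpha\le1/2$, and we prove only consistency for $\hat\tau$, in the setting of Theorem 2. We do not claim that the data of Zheng et al. (2024) follow (3).

## Appendix

### A. The main results and proofs

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Let $P_s$ be the self-adjoint semigroup of $X(\cdot)$, put $P=P_\delta$, and define

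$$\mathcal E(h)=E\{h(X_1)-h(X_0)\}^2=2\langle h,(I-P)h\rangle .$$

The operator $-\mathcal G$ has orthonormal eigenfunctions $e_0=1,e_1,\dots$ in $C^2$, with $e_i'(0)=e_i'(1)=0$ and eigenvalues $\lambda_i\asymp i^2$. The transition density $k_s$ with respect to $\mu$ satisfies

$$c\,s^{-1/2}e^{-C(x-y)^2/s}\le k_s(x,y)\le C\,s^{-1/2}e^{-c(x-y)^2/s},\qquad0<s\le1.\tag{5}$$

This is the theorem of Aronson (1967), after reflecting the coefficients and changing variable to $\int_0^x\mu$.

For both choices of $J$ and large $n$, we have $8/\sqrt\delta\le J\le 2n/\log^2n$. Group the knot intervals into consecutive cells $I_1,I_2,\dots$ with lengths in $[\sqrt\delta/8,\sqrt\delta/2]$, and set

$$\mathcal N(h)=\sum_i\inf_b\int_{I_i\cup I_{i+1}}(h-b)^2dx .$$

We identify splines that differ by a constant, so that $\mathcal N^{1/2}$ is a Euclidean norm on $\mathcal S$. Lemma 1 gives, for $h\in\mathcal S$,

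$$\|h\|_0^2\le C\mathcal N(h)/\delta,\qquad \mathcal E(h)\le C\mathcal N(h),\qquad \{h(x)-h(y)\}^2\le C\Big(J+\frac{|x-y|}\delta\Big)\mathcal N(h).\tag{6}$$

**Proposition 2** *For all $\eta,\varepsilon>0$ there is $c_1>0$ such that the event*

$$\mathcal A=\{|Dh|^2\ge c_1n\,\mathcal N(h)\text{ for all }h\in\mathcal S\}$$

*satisfies $P(\mathcal A^c,\ \min L_T\ge\eta)\le\varepsilon$ for all large $n$.*

From now on, constants may depend on $c_1$. Put $\Omega_\tau=\Pi_\tau^\top\Pi_\tau$ and $Q_\tau(f,h)=(Df)^\top\Omega_\tau Dh$. A star denotes evaluation at $\tau_*$.

Cover $\Theta$ by the interiors of finitely many closed cubes of causal and invertible parameters, with union $\Theta^+$. On $\Theta^+$ we have $cI\le\Omega_\tau\le CI$. The entries of $\Omega_\tau$ and of each of its derivatives are $O(\nu^{|s-t|})$ for some $\nu<1$. For a smooth function $F$ with values in a normed space, integration in each coordinate gives

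$$\sup_{\tau\in\Theta^+}\|F(\tau)\|^2\le C\sum_{|m|\le p+q}\int_{\Theta^+}\|\partial^mF(\tau)\|^2d\tau.\tag{7}$$

Thus a second moment bound that holds for each $\tau$ and each derivative also holds for the supremum over $\tau$.

On $\mathcal A$, let $K_\tau y$ minimize $|\Pi_\tau(y-Dh)|$ over $h\in\mathcal S$. In a basis for which $D$ is an isometry, $K_\tau=(D^\top\Omega_\tau D)^{-1}D^\top\Omega_\tau$. Hence $|D\,\partial^mK_\tau y|\le C|y|$. By (6), for $K=\partial^mK_\tau$,

$$\|Ky\|_0^2\le\frac{C|y|^2}{n\delta},\qquad Ky(x)-Ky(x')=w^\top y\ \text{ with }\ |w|^2\le\frac Cn\Big(J+\frac{|x-x'|}\delta\Big).\tag{8}$$

Let $R$ be $g_0$ minus its $L^2(\mu)$ projection on $\mathcal S$. This projection is bounded in the supremum norm (Huang 2003), so $\|R\|_\infty\le CJ^{-\alpha}$ by spline approximation (Schumaker 2007, Chapter 6). Up to a constant,

$$\hat g-g_0=K_{\hat\tau}\Delta\epsilon+K_{\hat\tau}DR-R.\tag{9}$$

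**Proposition 3** *On $\mathcal A$, $E[\sup_\tau\|K_\tau\Delta\epsilon\|_0^2\mid X]\le C(1+J\delta)/n$.*

*Under the conditions of Theorem 2, the processes $\sqrt n\,\partial^mK_\tau\Delta\epsilon$ are asymptotically equicontinuous on $\mathcal A$, and the conditional second moments of their oscillations are bounded uniformly in $\tau$.*

**Proposition 4** *We have $E[1_{\mathcal A}\sup_\tau\|K_\tau DR\|_0^2]\le CJ^{-2\alpha}\beta_n$, where*

$$\beta_n=\frac{J+1/\delta}{n\delta}+(J\delta)^{-4}\quad(\alpha>1),\qquad\beta_n=1+(J\delta)^{-2}\quad(\alpha\le1).$$

*If $J\delta\le1$, the bound multiplied by $\log n$ holds with $\operatorname{osc}$ in place of $\|\cdot\|_0$.*

**Proposition 5** *Assume the conditions of Theorem 2. For continuous $\psi$ with $\int\psi=0$, put*

$$\ell(h)=\int h\psi,\qquad\chi(x)=-\int_0^x\psi,\qquad v=\frac{\sigma^2}S\int\frac{\chi^2}{aL}.$$

*Then, in probability on $H$,*

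*(i) $n\delta\sigma^2\sup_{h\in\mathcal S}\ell(h)^2/Q_*(h,h)\to v$;*

*(ii) the law of $\sqrt n\,\ell(K_*\Delta\epsilon)$ given $X(\cdot)$ converges to $N(0,v)$.*

**Proof of Theorem 1:** (i) By (9), Propositions 2–4 and Markov's inequality, it suffices to bound

$$(1+J\delta)/n+J^{-2\alpha}(1+\beta_n).$$

The choice of $J$ gives $(1+J\delta)/n\le Cr_n$.

Suppose first that the cap $n/\log^2n$ is inactive. Then $J\ge1/\delta$ and $J^{-2\alpha}\le r_n$. For $\alpha\le1$ we have $\beta_n\le2$. For $\alpha>1$ we have $J^{1-2\alpha}\le\delta$, so $J^{-2\alpha}\beta_n\le2/n+J^{-2\alpha}$.

If the cap is active, then $J\delta\ge\log^{-2}n$. The term $J^{-2\alpha}(1+\beta_n)$ is then $O(n^{-2\alpha}\log^8n)$ for $\alpha\le1$, and $o(1/n)$ for $\alpha>1$.

(ii) Reveal the innovations before time $0$, which can only help the statistician. Given these and the design, replacing $g_0$ by $g_0+h$ shifts $(\zeta_0,\dots,\zeta_n)$ by $\delta^{-1/2}\Pi_*\tilde h$. Here $\Pi_*$ is enlarged by one row and column, $\tilde h_0=h(X_0)$, and $\tilde h_t=h(X_t)-\rho h(X_{t-1})$. Since $1/n\le\delta\le1$, the Kullback–Leibler divergence is at most

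$$C\{(n/\delta)\,\mathcal E(h)+n\|h\|^2\}.\tag{10}$$

For $h(x)=cx/\sqrt n$ we have $\mathcal E(h)\le Cc^2\delta/n$ by (5). The two-point method gives the term $1/n$.

Next consider all signed sums of $m$ disjoint smooth bumps with integral zero, width $1/m$ and height $cm^{-\alpha}$. For neighboring sign vectors, (10) is at most $Cc^2(n/\delta)m^{-2\alpha-1}$. Their laws also agree unless some $X_t$ falls in the bump where they differ, which has probability at most $Cn/m$. So neighbors are within total variation distance $1/2$, both for $m=\lceil(n/\delta)^{1/(2\alpha+1)}\rceil$ and for $m$ a large multiple of $n$.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), for some sign vector the vertex nearest to $\tilde g$ has at least $m/4$ wrong signs on average. It therefore has at least $m/8$ wrong signs with probability at least $1/8$. On that event the loss is at least $cm^{-2\alpha}$. This gives the other two terms of (2). □

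**Proof of Proposition 1:** The normal equations give

$$\sum_t(\tilde g-g_0)(X_t)(X_t-\bar X)=\sum_t\epsilon_t(X_t-\bar X).$$

By Cauchy–Schwarz, the sample variance in question is at least $(n+1)^{-2}$ times the square of the right side.

Comparing spectral densities shows that $\operatorname{Cov}(\epsilon)$ dominates $c(\rho^{|s-t|})_{s,t}$ as a quadratic form. The eigenfunction expansion gives $\operatorname{Cov}(X_s,X_t)\ge ce^{-C\delta|s-t|}$. Hence $E\{\sum_t\epsilon_t(X_t-EX_0)\}^2\ge cn/\delta$. On the other hand,

$$E(\bar X-EX_0)^2\,E\Big(\sum_t\epsilon_t\Big)^2\le CT^{-1}n/\delta.$$

The claim follows for $T$ large. □

**Proof of Theorem 2:** By Proposition 2 and Remark 1, we may work on $\mathcal A$. Since $\delta\le n^{-\gamma}$ with $2\alpha\gamma>1$, we have $nJ^{-2\alpha}(1+\beta_n)\log n\to0$. By Proposition 4, the last two terms of (9) have oscillation $o_p(n^{-1/2})$, uniformly in $g_0$.

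We next show that $\hat\tau\to_p\tau_*$. The quantity $\min_h\mathcal L_n(h,\tau)^{1/2}$ differs from $|\Pi_\tau\Delta\epsilon|$ by at most $C|DR|+C|DK_\tau\Delta\epsilon|$. Here $|DR|^2\le CnJ^{-2\alpha}=o(n\delta)$, because $\alpha>1/2$. The matrices $D\,\partial^mK_\tau$ are bounded and have rank $O(J)$, and $\operatorname{Cov}(\Delta\epsilon)\le C\delta I$ (see the proof of Proposition 3). So (7) gives $\sup_\tau|DK_\tau\Delta\epsilon|^2=O_p(J\delta)=o_p(n\delta)$.

Also $|\Delta\epsilon-\sqrt\delta\,U|=O_p(\delta\sqrt n)$. By the ergodic theorem, uniformly in $\tau$,

$$\frac{\min_h\mathcal L_n(h,\tau)}{n\delta}\to_p E\Big\{\frac{\phi(B)}{\theta(B)}U_0\Big\}^2 .$$

The limit has the unique minimum $\sigma^2$ at $\tau_*$ (Brockwell and Davis 1991, Section 10.8). Hence $\hat\tau\to_p\tau_*$ and $\mathcal L_n(\hat g,\hat\tau)/(n\delta)\to_p\sigma^2$.

Apply (7) and Proposition 3 to the gradient of $K_\tau\Delta\epsilon$. This gives

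$$\operatorname{osc}\{\sqrt n(K_{\hat\tau}-K_*)\Delta\epsilon\}=O_p(|\hat\tau-\tau_*|)=o_p(1).$$

Thus $Z_n$ is asymptotically tight, and its limit points are continuous and vanish at $0$. The functionals $\ell$ of Proposition 5 form a linear space and determine the law of such a process. Given $X(\cdot)$, the variable $\ell(\mathbb W\circ V)=\int\chi\,d(\mathbb W\circ V)$ is $N(0,v)$. Proposition 5(ii) therefore identifies the limit. □

**Proof of Corollary 1:** Let $\psi$ be the difference of continuous probability densities supported on $[1-\varepsilon,1]$ and $[0,\varepsilon]$. On $\mathcal A$, (6) gives

$$n\delta\,\{h(1)-h(0)-\ell(h)\}^2\le C(J\delta+\varepsilon)\,Q_*(h,h).$$

Apply Proposition 5(i) and let $\varepsilon\to0$. Together with $\hat\tau\to_p\tau_*$ and $\mathcal L_n(\hat g,\hat\tau)/(n\delta)\to_p\sigma^2$, this yields $\hat V\to_pV(1)$ on $H$. Finally, $\operatorname{osc}(\mathbb W\circ V)/V(1)^{1/2}$ is distributed as the range of $\mathbb W$ on $[0,1]$, independently of $X(\cdot)$. □

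**Proof of Corollary 2:** Use the enlarged experiment in the proof of Theorem 1(ii). Consider $g_0+h/\sqrt n$, where $h$ is smooth and $h'$ has compact support in $(0,1)$. The vector $\tilde h$ differs from $(0,Dh)$ by a vector of squared norm $O(1+n\delta^2)=o(n\delta)$. By Lemma 5(ii), the conditionally Gaussian likelihood ratio is locally asymptotically normal with information $\sigma^{-2}S\int a\mu h'^2$.

This is the squared Cameron–Martin norm of $\mathbb W\circ V$, and such $h$, normalized by $h(0)=0$, are dense in that space. The convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2) gives the lower bound. Regularity follows from the last sentence of Theorem 2. □

### B. Preliminary lemmas and proofs of the propositions

**Lemma 1** *The inequalities (6) hold.*

*Proof.* Let $\bar h_i$ be the average of $h$ on $I_i$, and $d_i=\bar h_{i+1}-\bar h_i$. Then

$$\mathcal N(h)\asymp\sum_i\int_{I_i}(h-\bar h_i)^2+\sqrt\delta\sum_id_i^2,\qquad(\bar h_k-\bar h_i)^2\le(k-i)\sum_{l=i}^{k-1}d_l^2 .$$

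There are $O(\delta^{-1/2})$ cells, which gives the first inequality. The second follows because $P(X_0\in I_i,X_1\in I_k)\le C\sqrt\delta\,e^{-c(k-i)^2}$ by (5).

For the third, equivalence of norms for polynomials on a knot interval gives $\sup_{I_i}(h-\bar h_i)^2\le CJ\int_{I_i}(h-\bar h_i)^2$. Combine this with $|k-i|\le1+8|x-y|/\sqrt\delta$ for $x\in I_i$, $y\in I_k$, and with $\delta^{-1/2}\le J$. □

**Lemma 2** *For $f\in L^2(\mu)$,*

$$E\Big\{\delta\sum_{t=0}^{n-1}f(X_t)-\int_0^Tf(X(s))ds\Big\}^2\le2n\delta^2\|f\|^2,\qquad\operatorname{Cov}(Df)\le2\mathcal E(f)I .$$

*Proof.* Two increments of $f(X(\cdot))$ over intervals of length $s$, separated by a gap $s'\ge0$, have covariance $-\langle f,P_{s'}(I-P_s)^2f\rangle\le0$. Hence $\sum_t\{f(X(t\delta+s))-f(X_t)\}$ has second moment at most $2n\|f\|^2$ for $s\le\delta$. Integrating over $s\in[0,\delta]$ gives the first bound, which is of the kind studied by Altmeyer and Chorowski (2018).

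For $s=\delta$, the absolute values of the off-diagonal covariances in any row sum to at most $\mathcal E(f)$. This gives the second bound. □

**Proof of Proposition 2:** Partition $[0,1]$ into intervals $F$ with lengths between $b/2$ and $b=\min(1,M\sqrt\delta)$, where $M\ge1$. Let $N_F$ count the times $t<n$ with $X_t\in F$. By Lemma 2 and Chebyshev's inequality,

$$P\big(N_F<n\eta|F|/2\text{ for some }F,\ \min L_T\ge\eta\big)\le\frac{C}{\eta^2nb^2}\le\frac C{\eta^2\min(n,M^2)} .$$

Fix $M$ so that this is at most $\varepsilon/2$ for large $n$. Define

$$q_t(h)=\{h(X_t)-h(X_{t-1})\}^2\,1\{|X_t-X_{t-1}|\le(M+1)\sqrt\delta\}.$$

By (6), $q_t\le CJ\mathcal N$ on $\mathcal S$. If $X_{t-1}\in F$, the lower bound in (5) gives

$$E[q_t(h)\mid X_{t-1}]\ge c\delta^{-1/2}\sum_{i:\,I_i\cap F\ne\emptyset}\inf_{b'}\int_{I_i\cup I_{i+1}}(h-b')^2 ,$$

because the sum has $O(M)$ terms. So $\sum_tE[q_t\mid X_{t-1}]\ge cn\mathcal N$ whenever all $N_F\ge n\eta|F|/2$.

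We use the following result of Tropp (2011, Theorem 3.1). For adapted positive semidefinite $d\times d$ matrices $A_t$ of norm at most $r$,

$$P\Big(\lambda_{\min}\big(\textstyle\sum A_t\big)\le m/2,\ \lambda_{\min}\big(\sum E_{t-1}A_t\big)\ge m\Big)\le d\,e^{-m/(8r)} .$$

In an $\mathcal N$-orthonormal basis, this bounds the remaining probability by $CJe^{-cn/J}\to0$. □

**Proof of Proposition 3:** We have $|1-z|\le2|1-\rho z|$ on the unit circle. Hence $w^\top\Delta\epsilon=\sum_ib_i\zeta_i$ with $\sum_ib_i^2\le C\delta|w|^2$. By (8), the increment of $\xi=\sqrt n\,\partial^mK_\tau\Delta\epsilon$ between $x$ and $x'$ has conditional variance at most $C(J\delta+|x-x'|)$. Integrating over $x,x'$ and applying (7) proves the first claim.

Under (C4), the sub-exponential norm of this increment is at most $C(J\delta+|x-x'|)^{1/2}$. Take a grid of mesh of order $J\delta\asymp\log^{-3}n$. The linear interpolant of $\xi$ on this grid satisfies Kolmogorov's criterion with fourth moments. So it is tight modulo constants, and its oscillation has bounded second moment.

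On each knot interval, $\xi$ minus its value at a nearest grid point is a polynomial of degree less than $\kappa$. It is bounded there by a constant times its maximum over $\kappa$ fixed points. The maximum of these $O(n)$ sub-exponential variables has $L^2$ norm $O(\log n\cdot\log^{-3/2}n)\to0$. Thus $\xi$ is uniformly close to its interpolant. □

For the next lemmas, let $N=\Delta^\top\partial^m\Omega_\tau\Delta$, where $\Delta$ is the $n\times(n+1)$ difference matrix. This matrix is symmetric, annihilates constants, and has entries $O(\nu^{|s-t|})$. Writing $f_t=f(X_t)$, we have

$$\partial^mQ_\tau(f,h)=-\sum_{s<t}N_{st}(f_t-f_s)(h_t-h_s)=\sum_th_t\sum_{s\ne t}N_{ts}(f_s-f_t).\tag{11}$$

Let $\|\cdot\|_{\mathcal N}$ be the norm on linear functionals on $\mathcal S$ that is dual to $\mathcal N^{1/2}$.

**Lemma 3** *If $\alpha>1$, then*

$$E\|\partial^mQ_\tau(R,\cdot)\|_{\mathcal N}^2\le CJ^{-2\alpha}\{n(J+1/\delta)+n^2J^{-4}\delta^{-3}\}.$$

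*Proof.* By (11) and Minkowski's inequality, it suffices to treat

$$\sum_t\omega_tF_h(X_t,X_{t+j}),\qquad F_h(x,y)=\{R(y)-R(x)\}\{h(y)-h(x)\},$$

for deterministic $|\omega_t|\le1$, with constants polynomial in the lag $j$.

*Mean.* Since $R$ is orthogonal to $\mathcal S$, we have $EF_h=-2\langle R,P^jh\rangle$. Splines of order $\kappa\ge2$ approximate $f$ in $L^2$ within $CJ^{-2}\|f''\|$ (Schumaker 2007, Chapter 6). For $f=P^jh$, the spectral theorem gives

$$\|f''\|\le C(\|\mathcal Gf\|+\|f'\|)\le C\|h\|_0/\delta.$$

Using the orthogonality again and then (6), we obtain $|EF_h|\le CJ^{-\alpha-2}\delta^{-3/2}\mathcal N(h)^{1/2}$.

*Fluctuation.* We sum the variances over an $\mathcal N$-orthonormal basis $\{h_i\}$ of $\mathcal S$. By (6), $\sum_iF_{h_i}^2\le CJ^{-2\alpha}(J+1/\delta)$. So pairs of times at distance at most $j$ contribute $O(jnJ^{-2\alpha}(J+1/\delta))$.

For a pair at distance $j+k$ with $k\ge1$, put $\bar F_h(x)=E[F_h(X_0,X_j)\mid X_0=x]$. The Markov property, reversibility and the symmetry of $F_h$ show that the covariance equals $\langle\bar F_h,(P^k-P_\infty)\bar F_h\rangle$, where $P_\infty$ is the projection on constants.

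The map $h\mapsto\bar F_h$ satisfies $\|\bar F_h\|^2\le Cj^2J^{-2\alpha}\mathcal N(h)$, by Cauchy–Schwarz and (6). Summing over the basis therefore gives at most $Cj^2J^{-2\alpha}\operatorname{tr}(P^k-P_\infty)$. Finally,

$$\sum_{k\ge1}\operatorname{tr}(P^k-P_\infty)\le\sum_{i\ge1}\frac1{\lambda_i\delta}\le\frac C\delta .$$

So these pairs contribute $O(j^2nJ^{-2\alpha}/\delta)$. □

**Lemma 4** *Let $\alpha\le1$. Let $m_t$ be the conditional mean of $R(X_t)$ given its neighbors among $X_0,\dots,X_n$ and the knot interval containing $X_t$. Then $Em_t^2\le CJ^{-2\alpha-2}/\delta$.*

*Proof.* We first bound the Fisher information

$$\mathcal I(s)=E\big[a(X(s))\{\partial_2\log k_s(X(0),X(s))\}^2\big].$$

By (5), the entropy $E\log k_s(X(0),X(s))$ equals $-\frac12\log s+O(1)$ for $s\le1$. Integration by parts shows that its derivative is $-\mathcal I(s)/2$. Hence $\int_{\delta/2}^\delta\mathcal I\le C$.

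For $s<\delta$, the density $k_\delta(x,\cdot)$ is a mixture of the densities $k_s(z,\cdot)$. Convexity of Fisher information and stationarity give $\mathcal I(\delta)\le\mathcal I(s)$. Therefore $\mathcal I(\delta)\le C/\delta$.

Given its neighbors, $X_t$ has $\mu$-density $f(x)\propto k_\delta(X_{t-1},x)k_\delta(x,X_{t+1})$, with one factor omitted if $t\in\{0,n\}$. It follows that $E\int(\partial\sqrt f)^2d\mu\le C/\delta$.

Let $F$ be a knot interval, and let $b$ be the $\mu$-average of $\sqrt f$ on $F$. Since $\kappa=1$, we have $\int_FR\,d\mu=0$, and so

$$\int_FRf\,d\mu=\int_FR\,(\sqrt f-b)(\sqrt f+b)\,d\mu.$$

The Cauchy–Schwarz and Poincaré inequalities give

$$\frac{(\int_FRf\,d\mu)^2}{\int_Ff\,d\mu}\le4\|R\|_\infty^2\int_F(\sqrt f-b)^2d\mu\le CJ^{-2\alpha-2}\int_F(\partial\sqrt f)^2d\mu .$$

Sum over $F$ and take expectations. □

**Proof of Proposition 4:** Let $\alpha>1$ and $h=K_\tau DR$. On $\mathcal A$,

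$$cn\,\mathcal N(h)\le Q_\tau(h,h)=Q_\tau(R,h),$$

so $\mathcal N(h)\le Cn^{-2}\|Q_\tau(R,\cdot)\|_{\mathcal N}^2$. Both claims follow from Lemma 3, (7) and (6).

Let $\alpha\le1$. Now $\mathcal A$ and $K=\partial^mK_\tau$ depend only on which knot intervals contain $X_0,\dots,X_n$. Split the vector $(R(X_t))_t$ into $(m_t)_t$ and the remainders $R(X_t)-m_t$ at odd and at even times.

By (8) and Lemma 4, the first part contributes at most

$$C(n\delta)^{-1}\sum_tEm_t^2\le CJ^{-2\alpha}(J\delta)^{-2}.$$

If $J\delta\le1$, the same bound holds for its squared oscillation.

Condition on all the knot intervals and on the $X_t$ at even times. By the Markov property, the odd remainders are independent and centered. They are bounded by $CJ^{-\alpha}$, and $K$ is now fixed. By (8) and Hoeffding's inequality, their contribution to any increment of $KDR$ is sub-Gaussian with variance proxy $CJ^{-2\alpha}(J+1/\delta)/n\le CJ^{-2\alpha}$. The even remainders are treated in the same way.

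Integrating over pairs of points gives the bound for $\|\cdot\|_0$. Maximizing over pairs of knot intervals gives the bound for the oscillation, with a factor $\log n$. Finally, apply (7). □

**Lemma 5** *(i) If $f\in L^2(\mu)$ and $\langle f,e_i\rangle=0$, then $E\,Q_*(e_i,f)^2\le C_i\,n\delta\|f\|^2$.*

*(ii) If $\delta\to0$, and $u,\tilde u\in C^2$ have zero derivative at both ends, then*

$$Q_*(u,\tilde u)/(n\delta)-S\int aL_T\,u'\tilde u'\to_p0 .$$

*Proof.* (i) We use forward and backward martingales, in the manner of Lyons and Zheng (1988). By the second form in (11), and by reversibility for negative lags, it suffices to treat

$$\sum_t\omega_tf(X_t)\{e_i(X_{t+j})-e_i(X_t)\},\qquad|\omega_t|\le1 .$$

This equals

$$\sum_t\omega_tf(X_t)\{e_i(X_{t+j})-P^je_i(X_t)\}-(1-e^{-\lambda_ij\delta})\sum_t\omega_t(fe_i)(X_t).$$

In the first sum, terms at distance $j$ or more are uncorrelated, and each has second moment at most $C_ij\delta\|f\|^2$. In the second, $fe_i$ has mean zero, so the spectral gap bounds the second moment of the sum by $C_in\|f\|^2/\delta$. Both contributions are at most $C_ij^2n\delta\|f\|^2$.

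(ii) By Itô's formula, $(Du)_t$ is a martingale increment plus a term bounded by $C\delta$. These latter terms have total norm $O(\delta\sqrt n)=o(\sqrt{n\delta})$ and can be dropped. The martingale increments have conditional variance $O(\delta)$ and fourth moment $O(\delta^2)$.

The off-diagonal part of $Q_*$ is then a sum of two martingales, each of variance $O(n\delta^2)=o((n\delta)^2)$. With an error of the same order, each diagonal product can be replaced by $\int(au'\tilde u')(X(s))ds$ over its sampling interval. Since $(\Omega_*)_{tt}=S+O(\nu^{n-t})$, the claim follows. □

**Proof of Proposition 5:** It suffices to work on $\mathcal A\cap\{\eta\le L\le1/\eta\}$. Let $u_n\in\mathcal S$ solve

$$Q_*(u_n,h)=n\delta S\,\ell(h)\qquad\text{for all }h\in\mathcal S .$$

Then

$$\sup_h\frac{\ell(h)^2}{Q_*(h,h)}=\frac{Q_*(u_n,u_n)}{(n\delta S)^2},\qquad\ell(K_*\Delta\epsilon)=\frac{(Du_n)^\top\Omega_*\Delta\epsilon}{n\delta S}.\tag{12}$$

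Let $u_\infty$ have derivative $\chi/(aL)$, so that $\ell(h)=\int aL\,u_\infty'h'$ for smooth $h$. Let $u$ be its projection on $e_1,\dots,e_k$. The coefficients of $u$ are bounded, and $\varepsilon_k=\|u'-u_\infty'\|\to0$ as $k\to\infty$. We claim that

$$|D(u_n-u)|\le\{C\varepsilon_k+o_p(1)\}\sqrt{n\delta}.\tag{13}$$

To prove this, take $h\in\mathcal S$ with $\mathcal N(h)\le\delta$, so that $\mathcal E(h)\le C\delta$. Fix $k'>k$. Split $h$, modulo constants, into its projection $h^<$ on $e_1,\dots,e_{k'}$ and a remainder $h^>$. For large $n$, the spectral formula for $\mathcal E$ gives $\|(h^<)'\|\le C$ and $\|h^>\|\le C/k'$. In particular $|\ell(h^>)|\le C/k'$. By Lemma 5(ii) and Remark 1, uniformly in $h$,

$$|Q_*(u,h^<)/(n\delta S)-\ell(h^<)|\le C\varepsilon_k+o_p(1).$$

Let $\{h_j\}$ be a basis of $\mathcal S$ that is orthonormal for $\mathcal N/\delta$. On $\mathcal S$ with this norm, the map $h\mapsto(I-P)^{1/2}h$ has norm $O(\sqrt\delta)$ and rank $O(J)$. Therefore

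$$\sum_j\|h_j^>\|^2\le C\delta\sum_{k'<i\le k'+CJ}(1-e^{-\lambda_i\delta})^{-1}\le C(J\delta+1/k').$$

For $i\le k$, Lemma 5(i) now gives $E\sup_hQ_*(e_i,h^>)^2\le C_in\delta(J\delta+1/k')$. Recall that $n\delta\ge1$ and $J\delta\to0$. Letting $n\to\infty$ and then $k'\to\infty$, we obtain, uniformly over $h\in\mathcal S$,

$$|Q_*(u,h)-n\delta S\,\ell(h)|\le\{C\varepsilon_k+o_p(1)\}\,n\sqrt{\delta\,\mathcal N(h)}\le\{C\varepsilon_k+o_p(1)\}\sqrt{n\delta}\,|Dh| .$$

The left side is $|Q_*(u-u_n,h)|$. Choose $u_J\in\mathcal S$ with $\|u-u_J\|_\infty\le C_k/J$. Then $|D(u-u_J)|^2=o(n\delta)$, because $J^2\delta\to\infty$. Taking $h=u_J-u_n$ proves (13).

Part (i) follows from (12), (13) and Lemma 5(ii), on letting $k\to\infty$.

For part (ii), (13) and $\operatorname{Cov}(\Delta\epsilon)\le C\delta I$ allow us to replace $u_n$ by $u$ in (12). The resulting error in $\sqrt n\,\ell(K_*\Delta\epsilon)$ has conditional standard deviation at most $C\varepsilon_k+o_p(1)$. By (3),

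$$\Pi_*\Delta\epsilon=\sqrt\delta\,\zeta+y,\qquad y=\sqrt\delta\,(\Pi_*U-\zeta)-(1-\rho)\Pi_*(\epsilon_{t-1})_{t=1}^n .$$

The vector $y$ is independent of $X(\cdot)$, and $E|y|^2\le C(\delta+n\delta^2)$. By Lemma 2, for $i\le k$,

$$E\{(De_i)^\top\Pi_*^\top y\}^2\le C_i\delta(\delta+n\delta^2)=o(n\delta^2).$$

It remains to consider $(\Pi_*Du)^\top\zeta/(S\sqrt{n\delta})$. Given $X(\cdot)$, this is a weighted sum of i.i.d. variables. By Lemma 5(ii), its variance converges in probability to $(\sigma^2/S)\int aL\,u'^2$. Its largest weight tends to zero in probability, since $E\max_t|X_t-X_{t-1}|^4\le Cn\delta^2=o((n\delta)^2)$. Lindeberg's theorem applies, and letting $k\to\infty$ gives the limit $N(0,v)$. □
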